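\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathop{\rm E}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}

\begin{document}

\title{Smoothed quantile regression for censored residual life:\\
simultaneous inference down to small risk sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the induced smoothed estimator of Kim, Caplan and Kang for quantile regression of censored residual life. Its known theory concerns a fixed follow-up time, at which a fixed fraction of the $n$ subjects is at risk, and a non-random smoothing matrix of order $n^{-1}$. We prove a linear expansion and a Gaussian approximation that hold simultaneously over quantile levels and over all follow-up times at which the effective number at risk is at least $k$. The smoothing matrix may depend on the data. The error bounds are negative powers of $k$ and depend neither on $n$ nor on the length of the time range. Consistency, asymptotic normality and equivalence with the non-smooth estimator therefore hold however slowly $k$ diverges. We also construct simultaneous confidence bands with coverage error $O(k^{-1/20})$. The requirement $k\to\infty$, the admissible order of the smoothing matrix and the exponent in the expansion are shown to be sharp. The customary smoothing matrix $n^{-1}I$ is shown to give invalid Wald intervals in an example with $o(n^{1/2})$ subjects at risk.
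\end{abstract}

\section{Introduction}

A patient who is still free of an event at time $t$ wants to know how much time is likely to remain. Quantile regression for residual life answers this question from the subjects still under observation at $t$. In practice the model is fitted at many times and the coefficients are read as curves in $t$. The risk set shrinks along these curves, and at late times it may hold a tiny fraction of the sample. One would like to know how far the curves can be trusted, and to have a confidence band over that whole range.

Estimating equations for this model were developed by Jung et al.\ (2009), Kim et al.\ (2012) and Li et al.\ (2016). Ma and Wei (2012) fitted the coefficient curves by splines, and Yu, Xiang and Jeong (in press) treated multivariate failure times. Kim, Caplan and Kang (2022), hereafter KCK, applied the induced smoothing of Brown and Wang (2005) to the equations of Li et al. Their Theorem~1 says that, for a fixed time, a fixed quantile level and a smoothing matrix $H=O(n^{-1})$, the smoothed estimator is consistent, is asymptotically normal, and has the same limit law as the non-smooth one. As far as we know, the existing theory for residual life quantile regression always keeps the fraction at risk bounded away from zero.

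For censored quantile regression at the time origin, He et al.\ (2022) and Huang et al.\ (2026) obtained Bahadur representations of smoothed estimators that are uniform in the quantile level. These allow many covariates, but there is no follow-up time to vary. Results that reach far into the tail are classical in problems without covariates. Examples are the weighted approximations of Cs\"org\H{o} et al.\ (1986), the Kaplan--Meier approximations of Cs\"org\H{o} (1996), and the theory of mean residual life on the half-line (Cs\"org\H{o} and Zitikis 1996; Hall and Wellner 2017). One-sample percentile residual life was studied by Cs\"org\H{o} and Cs\"org\H{o} (1987). Regression adds a difficulty: high-risk subjects leave first, so the covariate distribution among survivors may degenerate.

We extend all three conclusions of KCK to every time at which an effective number at risk diverges, uniformly over such times. The design among survivors may degenerate, the censoring law need not have a terminal atom, and $H$ may be any function of the data. At a fixed time, the condition $H=O(n^{-1})$ is relaxed to $H=o_p(n^{-1/2})$. We then give confidence bands that are simultaneous over times, quantile levels and contrasts, with an error bound that involves the sample only through the smallest effective number at risk.

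Section~\ref{sec:model} defines the estimators and Section~\ref{sec:comp} the bands. The results are stated in Section~\ref{sec:asymp}, illustrated in Section~\ref{sec:ex} and discussed in Section~\ref{sec:disc}. The appendices contain the proofs.

\section{Model and Estimation}\label{sec:model}

\subsection{Semiparametric quantile regression model}

Let $T>0$ be a failure time with a continuous distribution, and let $X\in\mathbb R^p$ be the covariate vector, including any intercept. The censoring time $C\in[0,\infty]$ is independent of $(T,X)$ and may have atoms. We observe $n$ independent copies of $(Z,\delta,X)$, where $Z=\min(T,C)$ and $\delta=I[T\le C]$. Put
\[
G(t)=P(C>t),\qquad \pi(t)=P(Z>t),\qquad \Omega(t)=\E\{XX^\top I[Z>t]\}.
\]
Let $\mathcal I\subset(0,1)\times[0,\infty)$ be a Borel set of pairs $(\tau,t)$, and let $\mathcal T$ be the set of times occurring in it. For each pair, the model is
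\begin{equation}
\log(T-t)=X^\top\beta_0(\tau,t)+\epsilon\quad\text{on }\{T>t\},\qquad F(0\mid X)=\tau,
\end{equation}
where $F(\cdot\mid X)$ is the distribution function of $\epsilon$ given $X$ and $T>t$. We usually omit $(\tau,t)$ from the notation. Indicators involving $\epsilon$ are zero when $T\le t$.

\subsection{Estimation via non-smooth functions}

Let $\hat G$ be the Kaplan--Meier estimator of $G$, and put $\hat W_i=\delta_iI[Z_i>t]\hat G(t)/\hat G(Z_i)$. The estimating function of Li et al.\ (2016), written as a sum, is
\[
U(\beta)=\sum_{i:Z_i>t}X_i\big\{\hat W_iI[\log(Z_i-t)\le X_i^\top\beta]-\tau\big\}.
\]
It is a subgradient of the convex function
\[
\mathcal L(\beta)=\sum_{i:Z_i>t}\big[\hat W_i\{X_i^\top\beta-\log(Z_i-t)\}_+-\tau X_i^\top\beta\big].
\]
The non-smooth estimator $\hat\beta_{NS}$ is any minimizer of $\mathcal L$.

\subsection{Estimation via induced smoothed functions}

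For a positive semidefinite matrix $H$ and $\xi\sim N(0,I_p)$, let $\hat\beta_H$ be any minimizer of $\E_\xi\mathcal L(\beta+H^{1/2}\xi)$. This function has the subgradient
\begin{equation}\label{eq:UH}
U_H(\beta)=\E_\xi U(\beta+H^{1/2}\xi).
\end{equation}
The choice $H=0$ gives $\hat\beta_{NS}$. For positive definite $H$,
\[
U_H(\beta)=\sum_{i:Z_i>t}X_i\Big\{\hat W_i\,\Phi\Big(\frac{X_i^\top\beta-\log(Z_i-t)}{(X_i^\top HX_i)^{1/2}}\Big)-\tau\Big\},
\]
and $\hat\beta_H$, a root of $U_H$, is the estimator of KCK. Where an estimator does not exist it may be given any value.

\subsection{Variance estimation}\label{sec:var}

KCK use the sandwich $\hat A^{-1}\hat V\hat A^{-1}$. Here $\hat A$ is the derivative of $U_H$ at $\hat\beta_H$, and $\hat V$ is the resampling variance of $U_H^*(\hat\beta_H)$. The function $U_H^*$ is obtained by weighting the subjects, in the sum and in $\hat G$, with i.i.d.\ multipliers $\eta_i$ of mean and variance one.

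For our bands we let $\eta_i$ be $0$ or $2$ with equal probability, so that $U_H^*$ is twice the estimating function of a random half-sample. We also estimate scale by a resampling quantile, in the spirit of Chernozhukov et al.\ (2013). Probability over the multipliers, given the data, is written $P^*$.

\section{Computation}\label{sec:comp}

Let $\Theta$ be a set of triples $\theta=(\tau,t,a)$, where $(\tau,t)\in\mathcal I$ and $a$ is a unit vector. A band of level $1-\alpha$ for $a^\top\beta_0(\tau,t)$ is formed in four steps.
\begin{enumerate}
\item[] {\bf Step 1}: For each pair $(\tau,t)$, compute $\hat\beta=\hat\beta_{\hat H}$ and $\hat A$ with
$\hat H=\big(\sum_{i:Z_i>t}X_iX_i^\top\big)^{-1}$.
\item[] {\bf Step 2}: With the same multipliers for all pairs, form $\Delta^*=-\hat A^{-1}U^*_{\hat H}(\hat\beta)$.
\item[] {\bf Step 3}: Let $\hat\sigma_\theta$ be the $P^*$-median of $|a^\top\Delta^*|/\Phi^{-1}(3/4)$.
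\item[] {\bf Step 4}: Let $\hat z$ be the $(1-\alpha)$-quantile under $P^*$ of $\sup_{\theta\in\Theta}|a^\top\Delta^*|/\hat\sigma_\theta$. Report $a^\top\hat\beta\pm\hat z\hat\sigma_\theta$.
\end{enumerate}
As in KCK, no equation is solved during resampling. Theorem~\ref{thm:3}(d) explains why $\hat H$ is used in place of $n^{-1}I_p$.

\section{Asymptotic properties}\label{sec:asymp}

We assume the following for one constant $K\ge2$ and all $(\tau,t)\in\mathcal I$. Inequalities involving $X$ are required on $\{T>t\}$, outside a single null set. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\preceq$ the usual order on symmetric matrices.
\begin{enumerate}
\item[C1] $K^{-1}\le\tau\le1-K^{-1}$, and there is $g(X)=g_{\tau,t}(X)\in[K^{-1},K]$ such that
\[
|F(v\mid X)-\tau-g(X)v|\le Kv^2\qquad\text{for }|v|\le K^{-1}.
\]
\item[C2] $\E|X|^4<\infty$ and $\Omega(t)$ is positive definite. If $s<t$ belong to $\mathcal T$ and $\pi(s)\le2\pi(t)$, then $\Omega(s)\preceq K\Omega(t)$.
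\item[C3] $\pi\{t+\exp(X^\top\beta_0+K^{-1})\}\ge\pi(t)/K$.
\end{enumerate}
No uniform lower bound is placed on $\pi(t)$, on $G(t)$, or on the eigenvalues of $\Omega(t)/\pi(t)$. Condition C2 limits the information lost while the risk set halves. Condition C3 asks that a fixed fraction \emph{of those at risk at $t$} be followed slightly beyond the quantile.

Define
\[
\kappa(t)=\sup_{s\in\mathcal T,\,s\le t}\pi(s)\E\big[\{X^\top\Omega(s)^{-1}X\}^2I[Z>s]\big],\qquad m(t)=\frac{n\pi(t)}{\kappa(t)}.
\]
The expression under the supremum is the uncentred multivariate kurtosis of $X$ in the risk set, and it is at least $p^2$. We call $m(t)$ the \emph{effective number at risk}. If the kurtosis is bounded, $m(t)$ has the order of the expected number at risk. Let
\[
\mathcal I_k=\{(\tau,t)\in\mathcal I:m(t)\ge k\},\qquad \Theta_k=\{(\tau,t,a):(\tau,t)\in\mathcal I_k,\ |a|=1\}.
\]
We measure errors and smoothing matrices on the scale of the standard error at time $t$:
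\[
\|b\|_t=\{n\,b^\top\Omega(t)b\}^{1/2},\qquad \lambda_t(H)=n\tr\{H\Omega(t)\}.
\]

Let $\Lambda$ be the cumulative hazard of $C$, and let $M(v)=(1-\delta)I[Z\le v]-\int_{[0,v]}I[Z\ge z]\,d\Lambda(z)$. With $W=\delta I[Z>t]G(t)/G(Z)$, put
\begin{equation}\label{eq:psi}
\psi=X\{WI[\epsilon\le0]-\tau I[Z>t]\}+\int_{(t,\infty)}\frac{G(t)}{G(v)}\E\{XI[\epsilon\le0]\mid T>v\}\,dM(v),
\end{equation}
where $0/0=0$. Appendix A shows that $\psi$ has mean zero and covariance
\begin{equation}\label{eq:V}
V=\tau(1-\tau)\Omega(t)+\int_{(t,\infty)}\frac{G(t)^2}{G(v)^2}\Var\{XI[\epsilon\le0]\mid T>v\}\,\pi(v)\,d\Lambda(v).
\end{equation}
Let $A=\E\{XX^\top g(X)I[Z>t]\}$, $\Sigma=A^{-1}VA^{-1}$ and $\sigma_\theta^2=a^\top\Sigma a/n$, and set
\[
Q_\theta=a^\top(\hat\beta_H-\beta_0)/\sigma_\theta,\qquad \zeta_\theta=-a^\top(nA)^{-1}\psi/\sigma_\theta .
\]
Let $B_\theta$ be a separable centred Gaussian field with covariance $n\E(\zeta_\theta\zeta_{\theta'})$. It has unit variances.

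\begin{theorem}\label{thm:1}
Assume C1--C3 and let $0<\gamma\le1/9$. There is a constant $c$, depending only on $(p,K,\gamma)$, for which the following hold for all $n\ge1$ and $k\ge2$.

(a) With probability at least $1-ck^{-\gamma}\log^2k$, simultaneously for all $(\tau,t)\in\mathcal I_k$ and all positive semidefinite $H$ with $\lambda_t(H)\le m(t)^{1/2}$, the estimator $\hat\beta_H$ exists and every version of it satisfies
\begin{gather*}
\|\hat\beta_H-\beta_0\|_t\le c\,m^{\gamma/2},\\
\Big\|\hat\beta_H-\beta_0+(nA)^{-1}\sum_{i=1}^n\psi_i\Big\|_t\le c\big\{m^{\gamma-1/4}(m^\gamma+\lambda)^{1/4}+\lambda m^{-1/2}\big\},
\end{gather*}
where $m=m(t)$ and $\lambda=\lambda_t(H)$.

(b) Let $H=H(\tau,t)$ depend on the data in any way, and let $q$ be the probability that $\lambda_t(H)>m(t)^{1/9}$ somewhere on $\mathcal I_k$. For every function $b:\Theta_k\to(-\infty,\infty]$,
\[
\big|P\{Q_\theta\le b(\theta)\text{ for all }\theta\in\Theta_k\}-P\{B_\theta\le b(\theta)\text{ for all }\theta\in\Theta_k\}\big|\le ck^{-1/10}+q.
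\]
\end{theorem}

\begin{corollary}\label{cor}
Assume C1--C3. Let $k_n\to\infty$ and $\sup_{\mathcal I_{k_n}}\lambda_t(H)/m(t)^{1/2}\xrightarrow{p}0$. Then
\[
\sup_{\mathcal I_{k_n}}(\hat\beta_H-\beta_0)^\top\E(XX^\top\mid Z>t)(\hat\beta_H-\beta_0)\xrightarrow{p}0,\qquad
\sup_{\mathcal I_{k_n}}\|\hat\beta_H-\hat\beta_{NS}\|_t\xrightarrow{p}0,
\]
and $n^{1/2}\Sigma^{-1/2}(\hat\beta_H-\beta_0)\xrightarrow{d}N(0,I_p)$ along every sequence $(\tau_n,t_n)\in\mathcal I_{k_n}$.
\end{corollary}

Theorem~1 of KCK is the case of a single pair and a non-random $H=O(n^{-1})$. We read their assumptions as their proof uses them: censoring is independent of $(T,X)$, the density bounds hold given $X$ near the quantile, and their C3(b) holds for $\beta$ near $\beta_0$. Our C1 and C2 then follow directly. For C3, let $b_0$ be the essential supremum of $X^\top\beta_0$ on $\{T>t\}$. For small $v>0$ we have $G(t+e^{b_0+v})>0$ and
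\[
P(T>t+e^{b_0+v})\ge P(T>t,\ X^\top\beta_0>b_0-v,\ \epsilon>2v)>0,
\]
so C3 holds for large $K$. Even in this case Theorem~\ref{thm:1} says more, namely that $\hat\beta_H-\hat\beta_{NS}=O_p(n^{-3/4+\gamma})$ for every $\gamma>0$.

The next result justifies the bands.

\begin{theorem}\label{thm:2}
Assume C1--C3. There is $c=c(p,K)$ such that, for all $n\ge1$, $k\ge2$, $\alpha\in(0,1)$ and every non-random nonempty $\Theta\subset\Theta_k$, the band of Section~\ref{sec:comp} satisfies
\[
\big|P\{|a^\top(\hat\beta-\beta_0)|\le\hat z\hat\sigma_\theta\text{ for all }\theta\in\Theta\}-(1-\alpha)\big|\le ck^{-1/20}.
\]
\end{theorem}

The limits of these results already appear in the simplest model.

\begin{theorem}\label{thm:3}
Let $X=1$, $C=\infty$ and $\tau=1/2$, and let $T$ be standard exponential. Consider times $t_n$, and write $m=m(t_n)=ne^{-t_n}$.

(a) If $m$ is bounded, no estimator of $\beta_0(1/2,t_n)$ is consistent under both this law and the law whose hazard doubles after $t_n$. Both laws satisfy C1--C3 at $(1/2,t_n)$ with a fixed $K$.

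(b) If $m\to\infty$ and $\lambda_{t_n}(H)=m^{1/2}$, then $m^{1/2}(\hat\beta_H-\hat\beta_{NS})\xrightarrow{p}-(1-\log2)/2$.

(c) If $m\to\infty$ and $\lambda_{t_n}(H)=1$, then $m^{1/4}\|\hat\beta_H-\hat\beta_{NS}\|_{t_n}$ is bounded away from zero in probability.

(d) If $m\to\infty$, $m=o(n^{1/2})$ and $H=n^{-1}$, then the Wald interval based on $\hat A^{-1}\hat V\hat A^{-1}$ has coverage at most $1/2+o(1)$, whatever its fixed nominal level.
\end{theorem}

By (a) and (b), neither hypothesis of Corollary~\ref{cor} on $k_n$ and $H$ can be weakened to boundedness. By (c), the exponent $-1/4$ in Theorem~\ref{thm:1}(a) cannot be lowered. At a fixed time, these two phenomena in (b) and (c) correspond to the familiar bandwidth restriction $o(n^{-1/4})$ for convolution smoothing (Fernandes et al.\ 2021) and to the rate of Kiefer (1967).

\section{Examples}\label{sec:ex}

In both examples $\mathcal I=[\tau_1,\tau_2]\times[0,\infty)$ with $0<\tau_1\le\tau_2<1$, and $C$ has a bounded hazard. We first note that the comparison in C2 holds whenever hazard ratios between covariate values are at most some $h\ge1$. Indeed, for $s<t$ we then have $P(T>t\mid T>s,X)\ge P(T>t\mid T>s)^h$, and hence $\Omega(t)\succeq\{\pi(t)/\pi(s)\}^h\Omega(s)$.

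The first example is the failure time model simulated by KCK. There are two equally likely groups, with $P(T>t\mid X)=\exp\{-(\rho_Xt)^2\}$. The regression is saturated, and
\[
F(v\mid X)=1-(1-\tau)^{\omega e^v+(1-\omega)e^{2v}}\quad\text{for some }\omega=\omega(\tau,t,X)\in[0,1],
\]
which gives C1. The hazard ratio and the residual life quantiles are bounded, which gives C2 and C3. If the groups differ, the design among survivors becomes singular as $t\to\infty$. Here $m(t)$ is within a factor two of the expected number at risk in the smaller group. The results apply for as long as that number diverges.

In the second example $T$ is exponential with mean $\exp(X^\top b)$, and the covariates other than the intercept are uniform on a convex body. Conditions C1--C3 hold for the same reasons. The covariate density among survivors is log-concave, so $\kappa$ is bounded by a constant depending on $p$. Thus $m(t)\asymp n\pi(t)$, and the bands are asymptotically exact over all times at which, say, $\log\log n$ subjects are expected to remain.

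When $\kappa$ is bounded, the range can also be chosen from the observed number at risk $n_t$. Binomial tail bounds give
\[
\{t:n_t\ge4k\}\subset\{t:n\pi(t)\ge2k\}\subset\{t:n_t\ge k\}
\]
with probability at least $1-2e^{-k/4}$. Since $\hat z$ increases with $\Theta$, a band calibrated on the third set and reported on the first has coverage at least $1-\alpha-O(k^{-1/20})$.

\section{Discussion}\label{sec:disc}

Under C1--C3, the accuracy of residual life quantile regression is governed by the effective number at risk, and the fraction at risk plays no role. Uniformity in time costs no factor depending on $n$, because the effective number decreases geometrically over successive halvings of the risk set. Uniformity in $H$ comes from expanding the non-smooth function $U$ on all of $\mathbb R^p$ and then averaging in \eqref{eq:UH}. Transferring an expansion by such averaging is the idea behind induced smoothing (Brown and Wang 2005; see also Zhang et al.\ 2013). The Gaussian approximation adapts the smoothing and anti-concentration method of Chernozhukov et al.\ (2014a, 2017), with a separate smoothing scale for each halving.

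The results have limitations. We do not claim that the exponents $1/10$ and $1/20$ are optimal, and we have not studied finite-sample performance numerically. The dimension is fixed, $\tau$ stays away from $0$ and $1$, and censoring is independent of the covariates. If follow-up ends at a fixed date, C3 excludes times whose residual quantile lies at or beyond that date.

\section*{Appendix A. Proof of Theorem 1}

We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on $(p,K,\gamma)$. We may assume that $k$ exceeds any such constant, since otherwise the probability bounds are trivial. Let $O_i=(T_i,C_i,X_i)$. Outer probabilities are used if measurability is in doubt.

\subsection*{A.1 Cited inequalities}

A class of functions with envelope $\mathsf F$ is of \emph{VC type} if its $L_2(\mathsf Q)$ covering numbers at radius $\varepsilon\|\mathsf F\|_{\mathsf Q,2}$ are at most $(c/\varepsilon)^c$, for all finitely supported $\mathsf Q$ and $0<\varepsilon\le1$. This property is preserved, with the natural envelopes, by sums, products, bounded scalar multiples and integration over one argument (for the last, see Chen and Kato 2020, Lemma 5.4). For such a class, and any $\sigma^2\ge\sup_fn\E f^2$,
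\begin{align}
\E\sup_f\Big|\sum_i\{f(O_i)-\E f\}\Big|^2&\lesssim n\E\mathsf F^2,\label{eq:M1}\\
\E\sup_f\Big|\sum_i\{f(O_i)-\E f\}\Big|&\lesssim\big[\sigma+\{\E\max_i\mathsf F(O_i)^2\}^{1/2}\big]\log(e+n\E\mathsf F^2/\sigma^2).\label{eq:M2}
\end{align}
See van der Vaart and Wellner (1996, Theorem 2.14.1) and Chernozhukov et al.\ (2014a, Corollary 5.1). For a VC type class of kernels $h$ with mean zero in each argument,
\begin{equation}\label{eq:M3}
\E\sup_h\Big|\sum_{i\ne i'}h(O_i,O_{i'})\Big|\lesssim n(\E\mathsf F^2)^{1/2}
\end{equation}
(Chen and Kato 2020, Corollary 5.6, after symmetrizing). Vectors are treated coordinatewise.

The sets $\{(z,x):t<z\le t+\exp(x^\top\beta)\}$, indexed by $(t,\beta)$, form a VC class whose index depends only on $p$. This holds because they are a definable family in the real exponential field, which is o-minimal (Wilkie 1996; Laskowski 1992).

Finally, Nazarov's inequality states that a centred Gaussian vector $Y\in\mathbb R^d$ with unit variances satisfies
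\begin{equation}\label{eq:naz}
P(Y_l\le b_l+\rho\text{ for all }l)-P(Y_l\le b_l\text{ for all }l)\le\rho\{(2\log d)^{1/2}+2\}
\end{equation}
for all $b\in\mathbb R^d$ and $\rho>0$ (Chernozhukov et al.\ 2017, Lemma A.1; a detailed proof is in arXiv:1711.10696).

\subsection*{A.2 The covariance and the blocks}

Since $d(1/G)=d\Lambda/G$, we have the identity of Robins and Rotnitzky (1992),
\[
W=I[Z>t]-\int_{(t,\infty)}\frac{G(t)}{G(v)}\,dM(v)\qquad\text{when }G(Z)>0.
\]
By C3 it applies on $\{\epsilon\le0\}$. Therefore
\[
\psi=XI[Z>t]\{I[\epsilon\le0]-\tau\}-\int_{(t,\infty)}\frac{G(t)}{G(v)}\big(XI[\epsilon\le0]-\E\{XI[\epsilon\le0]\mid T>v\}\big)\,dM(v).
\]
In the filtration generated by $(T,X)$ and the censoring history, $M$ is a martingale with $\E\,d\langle M\rangle(v)=\pi(v)\,d\Lambda(v)$. The first term above is centred and is known at time $t$. The two terms are thus orthogonal, which proves \eqref{eq:V}. With C1 this gives $V\succeq K^{-2}\Omega(t)$ and $\Sigma\succeq K^{-4}\Omega(t)^{-1}$. In particular,
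\begin{equation}\label{eq:norm}
|a^\top b|\le K^2\sigma_\theta\|b\|_t\qquad\text{for all }b\in\mathbb R^p.
\end{equation}

\emph{Block $j$} consists of the pairs in $\mathcal I_k$ with $2^{-j-1}<\pi(t)\le2^{-j}$. Finitely many blocks are nonempty, and only these are considered. Let $m_j$ be the supremum of $m(t)$ over block $j$. By C2, $\kappa$ varies by a factor of at most $K^2$ within a block, so $m_j/(2K^2)\le m(t)\le m_j$ there. Since $\kappa$ is nondecreasing, $m_j\ge2^{j'-j-1}m_{j'}$ for $j<j'$. Also $m_j\ge k$. Hence, for fixed $a>0$ and $b\ge0$,
\begin{equation}\label{eq:sum}
\sum_jm_j^{-a}\log^bm_j\lesssim k^{-a}\log^bk .
\end{equation}

Until Section A.5 we work in one block and write $m=m_j$. Let $s$ be the infimum of its times, and put
\[
N=n\pi(s),\qquad x=\{n\Omega(s)\}^{-1/2}X,\qquad w=|x|I[Z>s].
\]
By right continuity, $\pi(s)\le2\pi(t)$ and $\Omega(t)\preceq\Omega(s)\preceq K\Omega(t)$ throughout the block. The definition of $m$ and the Cauchy--Schwarz inequality give
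\begin{equation}\label{eq:mom}
N\ge m,\quad n\E w\le(pN)^{1/2},\quad n\E w^2=p,\quad n\E w^3\le(p/m)^{1/2},\quad n\E w^4\le1/m.
\end{equation}
Write $\beta=\beta_0+\{n\Omega(s)\}^{-1/2}u$. Let $\bar U(u)$, $\bar U_H(u)$ and $\bar\psi$ denote $U(\beta)$, $U_H(\beta)$ and $\psi$ multiplied by $\{n\Omega(s)\}^{-1/2}$. Put $\Xi=\sum_i\bar\psi_i$ and
\[
\mu(u)=n\E\big(xI[Z>t]\{F(x^\top u\mid X)-\tau\}\big),\qquad \bar A=n\E\{xx^\top g(X)I[Z>t]\}.
\]
Condition C1 implies $|F(v\mid X)-\tau|\lesssim|v|$ and $|F(v\mid X)-\tau-g(X)v|\lesssim v^2$ for all real $v$. Consequently
\begin{equation}\label{eq:drift}
K^{-2}I_p\preceq\bar A\preceq KI_p,\qquad |\mu(u)-\bar Au|\lesssim|u|^2m^{-1/2}.
\end{equation}

\subsection*{A.3 A global expansion of the non-smooth function}

\begin{lemma}\label{lem:1}
Let $y\ge1$. Outside an event of probability $\lesssim m^{-1/4}+y^{-1}\log^2m$, for all pairs in the block and all $u\in\mathbb R^p$,
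\[
|\Xi|\le y^{1/2},\qquad|\bar U(u)-\Xi-\mu(u)|\lesssim y\,(r^{1/2}m^{-1/4}+r^3m^{-1}),\qquad r=1+|u|.
\]
The functions $\bar\psi$ form a VC type class with an envelope $\bar w$ such that $n\E\bar w^2\lesssim1$ and $n\E\bar w^4\lesssim1/m$.
\end{lemma}

\begin{proof}
The interval $D=\{v\ge s:\pi(v)\ge\pi(s)/(2K)\}$ contains all times of the block, and $G(s)/G(v)\le2K$ on it. By C3, if $T>t$ and $T\notin D$, then $\epsilon>1/K$. Define
\[
f_u=xWI[\epsilon\le x^\top u,\ Z\in D].
\]
As $(\tau,t,u)$ varies, these functions form a VC type class with envelope $2Kw$. Independence of the censoring gives
\begin{equation}\label{eq:ipw}
\E\{W\varphi(T,X)I[Z\in D]\}=\E\{\varphi(T,X)I[Z>t,\ T\in D]\}.
\end{equation}

\emph{Step 1: observations outside $D$.} The estimated weights of these observations may be large. We control them by the downward bias of Kaplan--Meier integrals (Mauro 1985). With $\hat W_i^s=\delta_iI[Z_i>s]\hat G(s)/\hat G(Z_i)\ge\hat W_i$, the required form is
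\begin{equation}\label{eq:mauro}
\E\sum_i\hat W_i^s|x_i|^4\le n\E w^4\le1/m.
\end{equation}
To verify it, let $Y(v)=\sum_iI[Z_i\ge v]$, let $S(v)=P(T>v\mid T>s)$, and let $\hat S$ be the Kaplan--Meier estimator of $S$ from the $n_s$ subjects with $Z_i>s$. For these subjects $\hat W_i^s=n_s\delta_i\hat S(Z_i-)/Y(Z_i)$. Conditioning on all $(Z_i,\delta_i)$ replaces $|x_i|^4$ by $\varphi(Z_i)$, where $\varphi(v)=\E(|x|^4\mid T=v)$. After compensating the failure counting process, the left side of \eqref{eq:mauro} becomes
\[
\int_s^\infty\varphi(v)\,\E\{n_s\hat S(v-)I[Y(v)>0]\}\,\frac{-dS(v)}{S(v)}.
\]
The ratio $\hat S/S$, stopped at the largest observation, is a nonnegative local martingale starting at one. The inner expectation is therefore at most $NS(v)$, and \eqref{eq:mauro} follows.

If $T>t$, $T\notin D$ and $\epsilon\le x^\top u$, then $K|x||u|\ge1$. Observations outside $D$ thus contribute at most $K^3|u|^3\sum_i\hat W_i^s|x_i|^4$ to the weighted part of $\bar U(u)$. This is $\lesssim yr^3/m$ outside an event of probability $1/y$. The same bound on the indicator, with \eqref{eq:ipw}, gives
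\begin{equation}\label{eq:mean}
|n\E(f_u-f_0)-\mu(u)|\lesssim r^3/m.
\end{equation}

\emph{Step 2: the weights on $D$.} All suprema and integrals in this step are over $v\in D$ with $v>s$. Put
\[
\ell(O,v)=\int_{(s,v]}\frac{dM}{n\pi},\qquad L(v)=\sum_i\ell(O_i,v),\qquad R(v)=\frac{\hat G(v)G(s)}{\hat G(s)G(v)}.
\]
The expected predictable variation of $L$ over $D$ is at most $4K^2/N$. By Doob's inequality, every predictable $\varphi$ with $|\varphi|\le b$ satisfies
\begin{equation}\label{eq:doob}
\E\sup_v\Big|\int_{(s,v]}\varphi\,dL\Big|^2\lesssim b^2/N.
\end{equation}
By \eqref{eq:M1}, $\sup_v|Y(v)/\{n\pi(v-)\}-1|\le N^{-3/8}$ outside an event of probability $\lesssim N^{-1/4}$. Then $Y>0$ on $D$, and the Duhamel identity (Fleming and Harrington 1991, Theorem 3.2.3) reads
\[
R(v)=1-\int_{(s,v]}\varrho\,dL,\qquad \varrho(v)=R(v-)\frac{n\pi(v-)}{Y(v)}\le4K.
\]
Apply \eqref{eq:doob} to $\varrho$ truncated at $4K$. This gives $\sup|R-1|\le N^{-3/8}$, and hence $\sup|\varrho-1|\le cN^{-3/8}$. Apply it again to $\varrho-1$ truncated at $\pm cN^{-3/8}$. This gives $\sup|R-1+L|\le N^{-3/4}$. Each application discards an event of probability $\lesssim N^{-1/4}$. Since $\hat W_i=W_iR(t)/R(Z_i)$, we obtain
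\[
\hat W_i=W_i\{1+L(Z_i)-L(t)+O(N^{-3/4})\},
\]
uniformly over $t$ and $Z_i\in D$. The error term contributes $\lesssim N^{-3/4}\sum_iw_i$ to $\bar U(u)$. By \eqref{eq:mom}, this is $\lesssim yN^{-1/4}$ outside an event of probability $1/y$.

\emph{Step 3: the term linear in $L$.} This term equals $\sum_{i,i'}h_u(O_i,O_{i'})$, where
\[
h_u(O,O')=f_u(O)\{\ell(O',Z)-\ell(O',t)\}.
\]
On $D$, $\ell(O',\cdot)$ is a difference of two monotone functions bounded by $cI[Z'>s]/N$. So the kernels form a VC type class with envelope $cwI[Z'>s]/N$. They have mean zero in $O'$. Let $\bar h_u(O')=\E_Oh_u(O,O')$.

By \eqref{eq:mom} the diagonal sum has expected supremum $\lesssim N^{-1/2}$. By \eqref{eq:M3}, so does $\sum_{i\ne i'}\{h_u(O_i,O_{i'})-\bar h_u(O_{i'})\}$. What remains is
\[
(n-1)\sum_i\bar h_u(O_i)=(n-1)\E_O\big[f_u(O)\{L(Z)-L(t)\}\big].
\]
We have $\E|f_u|\lesssim1$, and $n\E|f_u-f_0|\lesssim|u|$ by \eqref{eq:ipw} and C1. The last display therefore differs from $n\sum_i\bar h_0(O_i)$ by $\lesssim r\sup|L|$. By \eqref{eq:doob} and Markov's inequality, all errors in this step are $\lesssim yrm^{-1/2}$ outside an event of probability $\lesssim1/y$. This is admissible, because $rm^{-1/2}\le r^{1/2}m^{-1/4}+r^3/m$.

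By Fubini's theorem and \eqref{eq:ipw}, $n\bar h_0$ is the integral in \eqref{eq:psi} with $x$ in place of $X$. Hence
\[
\bar\psi=f_0-\tau xI[Z>t]+n\bar h_0.
\]
This class is of VC type with envelope $\bar w=c\{w+N^{-1/2}I[Z>s]\}$, which has the stated moments. By \eqref{eq:M1}, $\sup|\Xi|\le y^{1/2}$ outside an event of probability $\lesssim1/y$.

\emph{Step 4: the increment in $u$.} So far, $\bar U(u)$ equals $\Xi+\sum_i(f_u-f_0)(O_i)$ up to admissible errors. For $|u|\le r_0$, \eqref{eq:ipw} and \eqref{eq:mom} give
\[
n\E|f_u-f_0|^2\lesssim r_0\,n\E w^3\lesssim r_0m^{-1/2},\qquad \E\max_iw_i^2\le m^{-1/2}.
\]
By \eqref{eq:M2}, for $r_0\ge1$,
\[
\E\sup_{\tau,t,\,|u|\le r_0}\Big|\sum_i(f_u-f_0)(O_i)-n\E(f_u-f_0)\Big|\lesssim r_0^{1/2}m^{-1/4}\log m.
\]
Apply Markov's inequality at each of the $O(\log m)$ dyadic values $r_0\le2m^{1/2}$. For $r>m^{1/2}$ use \eqref{eq:M1}, by which the supremum over all $u$ has expectation $\lesssim1$. The centred sum is then $\lesssim yr^{1/2}m^{-1/4}$ for all $u$, outside an event of probability $\lesssim y^{-1}\log^2m$. Together with \eqref{eq:mean}, this proves the lemma.
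\end{proof}

\subsection*{A.4 Proof of part (a)}

Take $y=m^\gamma$ and work on the event of Lemma~\ref{lem:1}, which does not involve $H$. Let $\Gamma=n\Omega(s)^{1/2}H\Omega(s)^{1/2}$. Then $\lambda\le\tr\Gamma\le K\lambda$ and $\bar U_H(u)=\E_\xi\bar U(u+\Gamma^{1/2}\xi)$. For $|u|\le2K^2y^{1/2}$,
\[
1+|u+\Gamma^{1/2}\xi|\lesssim(y+\lambda)^{1/2}(1+|\xi|),\qquad(y+\lambda)^{1/2}\lesssim m^{1/4}.
\]
Averaging Lemma~\ref{lem:1} and \eqref{eq:drift} over $\xi$ gives, for these $u$,
\begin{equation}\label{eq:lin}
|\bar U_H(u)-\Xi-\bar Au|\le\rho:=c\{y(y+\lambda)^{1/4}m^{-1/4}+\lambda m^{-1/2}\}.
\end{equation}
If $\Gamma$ is nonsingular, differentiating the Gaussian density gives $\nabla\bar U_H(u)=\E_\xi\{\bar U(u+\Gamma^{1/2}\xi)\xi^\top\}\Gamma^{-1/2}$. The same averaging then yields a bound needed later:
\begin{equation}\label{eq:slope}
|\nabla\bar U_H(u)-\bar A|\lesssim\rho\,|\Gamma^{-1/2}|.
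\end{equation}

Let $u_0=-\bar A^{-1}\Xi$, so that $|u_0|\le K^2y^{1/2}$. Since $\gamma\le1/9$ and $\lambda\le m^{1/2}$, we have $\rho\lesssim1$. For large $k$, the ball $|u-u_0|\le2K^2\rho$ therefore lies in the region where \eqref{eq:lin} holds. On its boundary,
\[
(u-u_0)^\top\bar U_H(u)\ge K^{-2}|u-u_0|^2-\rho|u-u_0|>0.
\]
By the subgradient inequality, every point outside the ball has a strictly larger objective value than the boundary point on the same ray from $u_0$. So minimizers exist, and all of them lie in the ball.

Now $\|\{n\Omega(s)\}^{-1/2}u\|_t\le|u|$ and $m(t)\asymp m_j$, so both inequalities of part (a) hold on the block. Summing the exceptional probabilities by \eqref{eq:sum} completes the proof. \qed

\subsection*{A.5 Proof of part (b) and of the corollary}

Take $\gamma=1/9$ and put $d_j=m_j^{-1/9}$. A triple $\theta$ belongs to the block of its pair. There $\zeta_\theta=v_\theta^\top\bar\psi$ for some vector $v_\theta$. Since $n\E\zeta_\theta^2=1$ and $n\E\bar\psi\bar\psi^\top\succeq K^{-3}I_p$, we have $|v_\theta|\lesssim1$. After enlarging the envelope $\bar w_j$ of Lemma~\ref{lem:1} by a constant, the $\zeta_\theta$ of block $j$ form a VC type class with that envelope.

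In block $j$ choose a net of at most $m_j^c$ triples, with mesh $m_j^{-1/4}$ in the distance $\{n\E(\zeta_\theta-\zeta_{\theta'})^2\}^{1/2}$. Let $l(\theta)$ be a nearest net point in the block of $\theta$. Below, $l$ ranges over all net points and $j(l)$ denotes the block of $l$. By \eqref{eq:M2} and Dudley's entropy bound, the two differences
\begin{equation}\label{eq:net}
\Big|\sum_i(\zeta_\theta-\zeta_{l(\theta)})(O_i)\Big|,\qquad|B_\theta-B_{l(\theta)}|
\end{equation}
have expected suprema $\lesssim m_j^{-1/4}\log m_j$ on block $j$. Both are thus at most $d_j$ there, outside an event of probability $\lesssim d_j$.

For vectors indexed by the net points, define
\[
\Psi_b(z)=e^{-\phi(z)},\qquad\phi(z)=\sum_l\exp\{(z_l-b_l)/d_{j(l)}\},\qquad|z|_*=\max_l|z_l|/d_{j(l)}.
\]
The $i$th derivative of $\phi$ in direction $v$ is at most $|v|_*^i\phi$ in absolute value, and $\phi^ie^{-\phi}$ is bounded. Uniformly in $b$ and $z$, we therefore have
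\begin{equation}\label{eq:der}
|\nabla^3\Psi_b(z)[v,v,v]|\lesssim|v|_*^3,\qquad
\sum_{l,l'}d_{j(l)}d_{j(l')}|\partial_l\partial_{l'}\Psi_b(z)|\le(\phi+\phi^2)e^{-\phi}\lesssim1.
\end{equation}
For a random vector $J=(J_l)$, let $\mathsf d(J)=\sup_b|\E\Psi_b(J)-\E\Psi_b((B_l)_l)|$. Inequalities between fields are meant at every $\theta\in\Theta_k$.

\begin{lemma}\label{lem:2}
Let $\rho_j\ge d_j$ be constants. Suppose that a field $\tilde Q$ satisfies $|\tilde Q_\theta-J_{l(\theta)}|\le\rho_j$ on every block $j$, outside an event of probability $q'$. Then, for every function $b$,
\[
|P(\tilde Q\le b)-P(B\le b)|\le\mathsf d(J)+q'+c\sum_j\rho_j\log^2m_j.
\]
\end{lemma}

\begin{proof}
Put $b_l=\inf\{b(\theta):l(\theta)=l\}$, and let $\omega_l$ be i.i.d.\ standard Gumbel variables, independent of everything else. Then
\[
\Psi_b(z)=P(z_l+d_{j(l)}\omega_l\le b_l\text{ for all }l).
\]
Moreover $|\omega_l|\le c\log m_{j(l)}$ for all $l$, outside an event of probability $\lesssim\sum_jm_j^{-1}$. Pass from $\tilde Q$ to $J$, add the Gumbel variables, replace $J$ by $(B_l)$, and remove the Gumbel variables. With $e_j=c\rho_j\log m_j$, this shows that $P(\tilde Q\le b)$ lies between the two numbers
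\[
P_\pm=P(B_l\le b_l\pm e_{j(l)}\text{ for all }l),
\]
up to an error $\mathsf d(J)+q'+c\sum_jm_j^{-1}$. By the bound on \eqref{eq:net}, $P(B\le b)$ also lies between them, up to an error $c\sum_jd_j$.

If the event defining $P_+$ occurs and that defining $P_-$ does not, the same is true of their restrictions to some single block. Applying \eqref{eq:naz} in each block gives $P_+-P_-\lesssim\sum_je_j(\log m_j)^{1/2}$. Here coordinates with $b_l=\infty$ are omitted, and $P_\pm=0$ if some $b_l=-\infty$.
\end{proof}

Let $J_l=\sum_i\zeta_l(O_i)$. Replace the vectors $(\zeta_l(O_i))_l$, one at a time, by independent centred Gaussian vectors with the same covariance. Their coordinates have variance $1/n$. A third-order Taylor expansion and \eqref{eq:der} give
\[
\mathsf d(J)\lesssim\sum_jd_j^{-3}\big\{n\E\bar w_j^3+n^{-1/2}\log^{3/2}m_j\big\}\lesssim\sum_jm_j^{-1/6}\log^{3/2}m_j .
\]
Suppose $\lambda_t(H)\le m(t)^{1/9}$ on $\mathcal I_k$. Then part (a), \eqref{eq:norm} and the bound on \eqref{eq:net} give
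\begin{equation}\label{eq:QJ}
|Q_\theta-J_{l(\theta)}|\lesssim d_j\quad\text{on every block }j,
\end{equation}
outside an event of probability $\lesssim k^{-1/9}\log^2k$. Lemma~\ref{lem:2} and \eqref{eq:sum} bound the difference in part (b) by $q+ck^{-1/9}\log^2k$, which suffices. \qed

\medskip
The two uniform statements of Corollary~\ref{cor} follow from part (a), applied to $H$ and to $0$, and from $n\pi(t)\ge m(t)$. Part (b) with $H=0$ and the Cram\'er--Wold device give the normal limit for $\hat\beta_{NS}$. Inequality \eqref{eq:norm} transfers it to $\hat\beta_H$. \qed

\section*{Appendix B. Proof of Theorem 2}

We keep the notation of Appendix A, with $\gamma=1/9$.

\emph{Step 1: the resampled expansion.} In block $j$, the matrix $\hat H$ corresponds to $\Gamma^{-1}=\sum_ix_ix_i^\top I[Z_i>t]$, whose mean lies between $K^{-1}I_p$ and $I_p$. By \eqref{eq:M1} and \eqref{eq:mom},
\begin{equation}\label{eq:Gam}
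\tfrac12I_p\preceq\Gamma\preceq2KI_p
\end{equation}
throughout the block, outside an event of probability $\lesssim1/m_j$. Hence Theorem~\ref{thm:1}(b) and \eqref{eq:QJ} apply with $q\lesssim1/k$, and the right sides of \eqref{eq:lin} and \eqref{eq:slope} are $\lesssim d_j$.

Now replace $C_i$ by $0$ whenever $\eta_i=0$. This produces an i.i.d.\ sample with independent censoring, in which $G$, $\pi$, $\Omega$ and $m$ are halved. It satisfies C1--C3 with the same $K$, and with $k/2$ in place of $k$ it has the same blocks. Its estimating function is $U_H^*/2$, and its function \eqref{eq:psi} is $\eta\psi/2$. We may thus apply Lemma~\ref{lem:1} and the averaging of Section A.4 to this sample. For $|u|\lesssim m_j^{1/18}$ and all $H$ satisfying \eqref{eq:Gam}, we get
\[
\Big|\bar U_H^*(u)-\sum_i\eta_i\bar\psi_i-\bar Au\Big|\lesssim d_j,\qquad\Big|\sum_i\eta_i\bar\psi_i\Big|\lesssim m_j^{1/18}.
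\]
Evaluate this at $\hat H$ and at the point $\hat u$ corresponding to $\hat\beta$. Since $\bar U_{\hat H}(\hat u)=0$, subtracting \eqref{eq:lin} gives
\[
\bar U^*_{\hat H}(\hat u)=\sum_i(\eta_i-1)\bar\psi_i+O(d_j).
\]
By \eqref{eq:slope}, replacing the estimated slope by $\bar A$ costs $O(d_jm_j^{1/18})=O(m_j^{-1/18})$. The bound on \eqref{eq:net} also holds with the signs $\eta_i-1$ inserted. Put $J_l^*=\sum_i(\eta_i-1)\zeta_l(O_i)$. Using \eqref{eq:norm}, we conclude that
\begin{equation}\label{eq:boot}
|a^\top\Delta^*/\sigma_\theta-J^*_{l(\theta)}|\lesssim m_j^{-1/18}\quad\text{on block }j,
\end{equation}
outside an event $\mathcal E_j$ whose joint probability is $\lesssim m_j^{-1/9}\log^2m_j\lesssim m_j^{-2/19}$.

\emph{Step 2: conditioning on the data.} Let $\mathcal D$ be the event that, for all $j$, $l$ and $l'$,
\begin{gather*}
P^*(\mathcal E_j)\le m_j^{-1/19},\qquad\sum_i\bar w_j(O_i)^3\le m_j^{-2/5},\\
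\Big|\sum_i\zeta_l(O_i)\zeta_{l'}(O_i)-\E B_lB_{l'}\Big|\le(m_{j(l)}m_{j(l')})^{-1/5}.
\end{gather*}
The second sum has mean $\lesssim m_j^{-1/2}$. By \eqref{eq:M1}, the maximum of the last difference over a pair of blocks has mean $\lesssim(n\E\bar w_j^2\bar w_{j'}^2)^{1/2}\lesssim(m_jm_{j'})^{-1/4}$. Markov's inequality and \eqref{eq:sum} give $P(\mathcal D^c)\lesssim k^{-1/19}$.

Fix data in $\mathcal D$. By \eqref{eq:der}, replacing the signs $\eta_i-1$ by standard normal variables changes $\E^*\Psi_b(J^*)$ by $\lesssim\sum_jd_j^{-3}m_j^{-2/5}\lesssim k^{-1/15}$. Interpolate between the resulting Gaussian vector and $(B_l)$, and integrate by parts. By the second bound in \eqref{eq:der}, the further change is
\[
\lesssim\max_{j,j'}\frac{(m_jm_{j'})^{-1/5}}{d_jd_{j'}}\le k^{-8/45}.
\]
Thus $\mathsf d(J^*)\lesssim k^{-1/15}$ under $P^*$.

\emph{Step 3: studentization.} On $\mathcal D$, the Berry--Esseen theorem puts the conditional distribution function of $J_l^*$ within $cm_{j(l)}^{-2/5}$ of $\Phi$. By \eqref{eq:boot}, that of $a^\top\Delta^*/\sigma_\theta$ is within $cm_j^{-1/19}$ of $\Phi$. It follows that
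\begin{equation}\label{eq:scale}
|\hat\sigma_\theta/\sigma_\theta-1|\lesssim m_j^{-1/19}\quad\text{on block }j.
\end{equation}
By Hoeffding's inequality, $|J_l^*|\le\log m_{j(l)}$ for all $l$, except with conditional probability $\lesssim1/k$. Dudley's bound gives $\E\sup|B_\theta|\lesssim1$ on each block. Gaussian concentration and Theorem~\ref{thm:1}(b) then give $|Q_\theta|\le\log m_j$ on every block, except with probability $\lesssim k^{-1/10}$. Two-sided events are covered here because replacing $a$ by $-a$ changes the sign of each field.

Take $\rho_j=cm_j^{-1/19}\log m_j$. By \eqref{eq:QJ}, \eqref{eq:boot} and \eqref{eq:scale}, Lemma~\ref{lem:2} applies to $a^\top(\hat\beta-\beta_0)/\hat\sigma_\theta$ with $J$. On $\mathcal D$ it also applies, under $P^*$, to $a^\top\Delta^*/\hat\sigma_\theta$ with $J^*$. In both cases $q'\lesssim k^{-1/19}$.

Let $F_B$ be the distribution function of $\sup_\Theta|B_\theta|$. The suprema over $\Theta$ of the absolute values of the two studentized fields have distribution functions within $d=ck^{-1/20}$ of $F_B$. The function $F_B$ is continuous, because the field is bounded and has unit variances (Chernozhukov et al.\ 2014b, Corollary 2.1). Hence $|F_B(\hat z)-(1-\alpha)|\le d$ on $\mathcal D$. Bounding $\hat z$ by the endpoints of the non-random interval $\{z:|F_B(z)-(1-\alpha)|\le d\}$ shows that the coverage error is at most $2d+P(\mathcal D^c)$. \qed

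\section*{Appendix C. Proof of Theorem 3}

Take $\mathcal I=\{(1/2,t_n)\}$. Under both laws in the theorem, $F(v)=1-2^{-e^v}$ and $\kappa=1$, so C1--C3 hold with a fixed $K$. We use Appendix A with $s=t_n$, $x=m^{-1/2}$, $\Gamma=\lambda=mH$ and $\gamma=1/9$.

\emph{(a)} The two values of $\beta_0$ differ by $\log2$. The two laws of the sample agree on $\{\max_iT_i\le t_n\}$. This event has probability $(1-m/n)^n$, which stays away from zero. On it, any estimator is at least $(\log2)/2$ from one of the two values.

\emph{(b)} Here $\mu(u)=m^{1/2}\{F(m^{-1/2}u)-1/2\}$, and $F'''$ is bounded. Uniformly for $|u|\lesssim m^{1/18}$,
\[
\E_\xi\mu(u+m^{1/4}\xi)=F'(0)u+F''(0)/2+o(1).
\]
The averaged remainder in Lemma~\ref{lem:1} is $O(m^{1/9-1/8})=o(1)$. By Theorem~\ref{thm:1}(a), the root of $\bar U_H$ lies in the stated range of $u$ with probability tending to one. It therefore equals $-\{\Xi+F''(0)/2\}/F'(0)+o_p(1)$. The non-smooth estimator corresponds to $-\Xi/F'(0)+o_p(1)$. Finally, $F''(0)/F'(0)=1-\log2$.

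\emph{(c)} Put $h=H^{1/2}$. Let $n'$ be the number at risk, and let $\tilde\epsilon$ be the lower median of their errors. Then $n'/m\to1$ and $\tilde\epsilon\to0$ in probability. We may take $\hat\beta_{NS}=\beta_0+\tilde\epsilon$, since other versions differ from it by $O_p(1/m)$. Given $(n',\tilde\epsilon)$, the errors below and above $\tilde\epsilon$ form two independent samples from the corresponding truncated laws. When $\tilde\epsilon$ is near zero, the densities of these laws are bounded, and are bounded away from zero near $\tilde\epsilon$. We have
\[
U_H(\hat\beta_{NS})=\sum_{i:\,Z_i>t_n,\ \epsilon_i\ne\tilde\epsilon}\Big\{\Phi\Big(\frac{\tilde\epsilon-\epsilon_i}{h}\Big)-I[\epsilon_i<\tilde\epsilon]\Big\}+O(1).
\]
Conditionally, this is a sum of independent bounded terms with total variance of order $mh=m^{1/2}$. The Berry--Esseen theorem gives $P\{|U_H(\hat\beta_{NS})|\le vm^{1/4}\}\le cv+o(1)$ for each $v>0$. By \eqref{eq:slope}, the derivative of $U_H$ between the two estimators is $\lesssim m$ with probability tending to one. Since $U_H(\hat\beta_H)=0$, the quantity $m^{3/4}|\hat\beta_H-\hat\beta_{NS}|$ is bounded away from zero in probability.

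\emph{(d)} Now $h=n^{-1/2}$ and $mh\to0$. The probability that $n'$ is odd is $\{1-(1-2m/n)^n\}/2\to1/2$. On that event,
\[
\big|U_H(\hat\beta_{NS}\pm h)-\{\Phi(\pm1)-1/2\}\big|\le\sum_{i:\,Z_i>t_n,\ \epsilon_i\ne\tilde\epsilon}\Phi\Big(1-\frac{|\epsilon_i-\tilde\epsilon|}{h}\Big).
\]
By the conditional description in (c), the right side is $O_p(mh)=o_p(1)$. Hence $|\hat\beta_H-\hat\beta_{NS}|\le h$ on an event of probability $1/2+o(1)$. There the median observation alone gives $\hat A\ge\Phi'(1)/h$.

Without censoring, the conditional variance of $U_H^*(\hat\beta_H)$ is at most $n'/4$, so $\hat V=O_p(m)$. On the same event, the estimated standard error is therefore $O_p(m^{1/2}h)=o_p(m^{-1/2})$. By Corollary~\ref{cor}, $m^{1/2}(\hat\beta_H-\beta_0)$ has a nondegenerate normal limit. The probability that this event occurs and the interval covers $\beta_0$ thus tends to zero. \qed

\section*{References}
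\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Brown BM, Wang YG (2005) Standard errors and covariance matrices for smoothed rank estimators. Biometrika 92:149--158
\item Chen X, Kato K (2020) Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. Probab Theory Relat Fields 176:1097--1163
\item Chernozhukov V, Chetverikov D, Kato K (2014a) Gaussian approximation of suprema of empirical processes. Ann Stat 42:1564--1597
\item Chernozhukov V, Chetverikov D, Kato K (2014b) Anti-concentration and honest, adaptive confidence bands. Ann Stat 42:1787--1818
\item Chernozhukov V, Chetverikov D, Kato K (2017) Central limit theorems and bootstrap in high dimensions. Ann Probab 45:2309--2352
\item Chernozhukov V, Fern\'andez-Val I, Melly B (2013) Inference on counterfactual distributions. Econometrica 81:2205--2268
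\item Cs\"org\H{o} M, Cs\"org\H{o} S (1987) Estimation of percentile residual life. Oper Res 35:598--606
\item Cs\"org\H{o} M, Cs\"org\H{o} S, Horv\'ath L, Mason DM (1986) Weighted empirical and quantile processes. Ann Probab 14:31--85
\item Cs\"org\H{o} M, Zitikis R (1996) Mean residual life processes. Ann Stat 24:1717--1739
\item Cs\"org\H{o} S (1996) Universal Gaussian approximations under random censorship. Ann Stat 24:2744--2778
\item Fernandes M, Guerre E, Horta E (2021) Smoothing quantile regressions. J Bus Econ Stat 39:338--357
\item Fleming TR, Harrington DP (1991) Counting processes and survival analysis. Wiley, New York
\item Hall WJ, Wellner JA (2017) Estimation of mean residual life. arXiv:1707.02484
\item He X, Pan X, Tan KM, Zhou WX (2022) Scalable estimation and inference for censored quantile regression process. Ann Stat 50:2899--2924
\item Huang Y, Ma H, Zhang B, Zheng Q (2026) Censored quantile regression for streaming data. arXiv:2612.04839
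\item Jung SH, Jeong JH, Bandos H (2009) Regression on quantile residual life. Biometrics 65:1203--1212
\item Kiefer J (1967) On Bahadur's representation of sample quantiles. Ann Math Stat 38:1323--1342
\item Kim KH, Caplan DJ, Kang S (2022) Smoothed quantile regression for censored residual life. Comput Stat, doi:10.1007/s00180-022-01262-z; arXiv:2205.00413
\item Kim MO, Zhou M, Jeong JH (2012) Censored quantile regression for residual lifetimes. Lifetime Data Anal 18:177--194
\item Laskowski MC (1992) Vapnik--Chervonenkis classes of definable sets. J Lond Math Soc 45:377--384
\item Li R, Huang X, Cortes J (2016) Quantile residual life regression with longitudinal biomarker measurements for dynamic prediction. J R Stat Soc C 65:755--773
\item Ma Y, Wei Y (2012) Analysis on censored quantile residual life model via spline smoothing. Stat Sin 22:47--68
\item Mauro D (1985) A combinatoric approach to the Kaplan--Meier estimator. Ann Stat 13:142--149
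\item Robins JM, Rotnitzky A (1992) Recovery of information and adjustment for dependent censoring using surrogate markers. In: AIDS epidemiology. Birkh\"auser, Boston, pp 297--331
\item van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York
\item Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J Am Math Soc 9:1051--1094
\item Yu T, Xiang L, Jeong JH (in press) Quantile residual lifetime regression for multivariate failure time data. Stat Sin, doi:10.5705/ss.202024.0369
\item Zhang J, Jin Z, Shao Y, Ying Z (2013) Statistical inference on transformation models: a self-induced smoothing approach. arXiv:1302.6651
\end{list}

\end{document}
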